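# Small Finite Approximations of Infinite Tuple-Independent Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open-world probabilistic database over an infinite universe may give positive probability to infinitely many facts. The known way to approximate it by a finite table is to discard the unlikely facts. The table that remains can be arbitrarily large, even when the expected instance size and the error are fixed.

We ask how small the table can be if its probabilities may be chosen anew. Given a countable tuple-independent database of expected size at most $w$, we seek a finite one that reproduces the probability of every constant-free Boolean query up to $\varepsilon$. For every fixed schema of maximum arity $r\ge3$, all $w\ge2$ and all $\varepsilon$ below a constant, we show that
$$\Theta\Big(\min\Big\{\frac{w^{r+1}}{\varepsilon},\ \frac{w^{(r^2+1)/2}}{\sqrt\varepsilon}\Big\}+\frac{w^2}{\varepsilon}\Big)$$
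of the original facts are sufficient and, in the worst case, necessary. Inventing new facts saves at most a factor $O(\log w)$. If new facts are allowed, the number of entities needed is $\Theta(w^2/\varepsilon)$. For arities one and two, we determine only the dependence on the error: $\Theta(1/\varepsilon)$ facts for fixed $w$.

The upper bounds extend to open-world completions and to queries with constants from a fixed finite set.

## 1 Introduction

A tuple-independent probabilistic database (t.i. PDB) lists facts with probabilities, and a random instance contains each fact independently. Unlisted facts are impossible. Ceylan, Darwiche and Van den Broeck [4] relaxed this by allowing small probabilities for all facts over a finite universe. Grohe and Lindner [7] made the universe infinite. They showed that a family of fact probabilities defines a t.i. PDB exactly if its sum, the expected instance size, is finite.

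To evaluate queries, Grohe and Lindner cut the series of fact probabilities off where its tail becomes small. They point out that the cost depends on the speed of convergence, which can be arbitrarily poor. For example, suppose that a customer table is expected to miss one person, whose name could be any of $10^{20}$ equally likely strings. Truncation must keep almost all of them. Yet a query that mentions none of these strings cannot tell them apart. A few hundred candidates with larger probabilities would serve it almost as well.

This is less obvious when unknown entities are related to each other, because a query can then recognize an entity by the facts in which it occurs. So we ask: *how many facts does a finite t.i. PDB need in order to stand in for an infinite one, for all constant-free queries at once?*

For schemas of maximum arity $r\ge3$, the answer is governed by
$$\beta(w,\varepsilon):=\min\Big\{\frac{w^{r+1}}{\varepsilon},\ \frac{w^{(r^2+1)/2}}{\sqrt\varepsilon}\Big\}+\frac{w^2}{\varepsilon},$$
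where $w\ge 2$ bounds the expected size and $\varepsilon$ is the additive error. This function has three regimes.

| Error | Order of $\beta$ | Case $r=3$ |
|---|---|---|
| $\varepsilon\ge w^{-(r^2-2r-1)}$ | $w^{r+1}/\varepsilon$ | $w^4/\varepsilon$ for $\varepsilon\ge w^{-2}$ |
| in between | $w^{(r^2+1)/2}/\sqrt\varepsilon$ | $w^5/\sqrt\varepsilon$ |
| $\varepsilon\le w^{-(r^2-3)}$ | $w^2/\varepsilon$ | $w^2/\varepsilon$ for $\varepsilon\le w^{-6}$ |

It always suffices to keep $O(\beta)$ facts and reweight them, however slowly the series converges. For $\varepsilon$ below a constant, this is optimal in the worst case up to a constant factor. Approximations that invent their own facts gain at most a factor $O(\log w)$, and only a constant factor in the last regime (Theorem 4.9).

Section 3 defines the problem and gives a simple bound on the number of entities. Section 4 contains the construction and the lower bounds. In Section 5, we apply the results to open-world completions, where queries may mention the known entities.

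### Related Work

The truncation method of [7, Proposition 6.1] is also the approximation method of the journal version [8]. Carmeli et al. [3] study exact representations of infinite PDBs by views over infinite t.i. PDBs. Friedman and Van den Broeck [6] constrain the probability mass of the open world over a given finite universe. To our knowledge, the size of an optimal finite approximation has not been studied.

The closest result we know is the edge-based regularity lemma of Levin and Chandrasekaran [10, Theorem 1.7]. It approximates any directed graph of total weight one by a graph with $O(\varepsilon^{-2})$ sampled edges, in a Wasserstein-type metric. We use a different distance, namely total variation between the isomorphism types of random instances. For it we obtain the optimal rate $1/\varepsilon$ in every arity, and for $r\ge3$ the joint dependence on the total weight. The random quotient in Proposition 3.5 is the basic operation of [10]. Total variation bounds for finite approximations are also known for particular Bayesian nonparametric priors [11, 12].

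Several of our tools are classical. Lemma 4.2 is the counting argument of Beck and Fiala [2]. Removing a constant fraction of the support in each round is familiar from discrepancy-based sparsification, see for example [13]. The obstruction behind the rate $1/\varepsilon$ is the one known from Poisson approximation [1].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The notation $x\lesssim y$ means $x\le Cy$ for a constant $C$ that depends only on the schema. The same convention applies to $O(\cdot)$ and $\Theta(\cdot)$.

### 2.1 Instances, Bags and Invariance

Fix a countably infinite universe $\mathbb U$ of *entities* and a finite schema $\tau$ of maximum arity $r\ge1$. An *instance* $X$ is a finite set of facts, and $\operatorname{adom}(X)$ is the set of entities occurring in it. A function on instances is *generic* if permuting $\mathbb U$ does not change its value.

A *bag* $Z$ is a finite multiset of facts, whose members we call *copies*. We write $|Z|$ for the number of copies and $Z(F)$ for the number of copies of facts from a set $F$. The *degree* $\deg_Z(u)$ is the number of copies in which $u$ occurs. A function on instances is applied to a bag by forgetting multiplicities.

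A *partial tuple* on a finite index set $I$ is an injective map $a\colon I\to\mathbb U$. A bag *covers* $a$ if all entries of $a$ have positive degree. A function $\psi(Z,a)$ of a bag and a partial tuple on $I$ is *invariant* if it is unchanged when one permutation of $\mathbb U$ is applied to both arguments. For such a function, $J\subseteq I$ and a partial tuple $b$ on $J$, define
$$\psi_J(Z,b):=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\psi\big(Z,(b|_{J'})^+\big).$$
Here $(\cdot)^+$ fills the remaining indices of $I$ with distinct fresh entities.

**Lemma 2.1.** *Each $\psi_J$ is invariant, and $\psi(Z,a)=\sum_{J\subseteq I}\psi_J(Z,a|_J)$. Moreover, $\psi_J(Z,b)=0$ unless $Z$ covers $b$.*

*Proof.* Invariance is inherited from $\psi$, and the identity is Möbius inversion. If $\deg_Z(b_i)=0$, then $b_i$ is itself fresh, so the terms for $J'$ and $J'\cup\{i\}$ cancel. ∎

### 2.2 Tuple-Independent Probabilistic Databases

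**Fact 2.2** ([7, Theorem 4.8]). *A t.i. PDB with fact probabilities $p_f\in[0,1]$ exists if and only if $\sum_fp_f<\infty$.*

We call this sum the *weight*. The *facts of* a t.i. PDB are those with $p_f>0$, and its *entities* are those occurring in them.

It is convenient to write $p_f=1-e^{-\lambda_f}$ with an *intensity* $\lambda_f\in[0,\infty]$. The *mass* of $\lambda$ is $\sum_f\min\{\lambda_f,1\}$, which is at most twice the weight. If $X$ is a random instance, $\psi$ is bounded and $\lambda_f<\infty$, then conditioning on the other facts gives
$$\frac{\partial}{\partial\lambda_f}\operatorname E\psi(X)=\operatorname E\big[\psi(X\cup\{f\})-\psi(X)\big].\tag{1}$$

### 2.3 Two Tools from Probability Theory

**Fact 2.3** (Mecke formula, [9, Theorem 4.4]). *Let $Z$ be a random bag over finitely many facts, with independent Poisson or Bernoulli multiplicities. Let $F$ be a set of facts $g$ whose multiplicities are Poisson with means $\nu_g$. If $\Psi$ is bounded by a polynomial in the size of its first argument, then*
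$$\operatorname E\sum_{(g_1,\dots,g_j)}\Psi\big(Z-g_1-\dots-g_j;\,g_1,\dots,g_j\big)=\sum_{g_1,\dots,g_j\in F}\nu_{g_1}\cdots\nu_{g_j}\operatorname E\Psi(Z;g_1,\dots,g_j),$$
*where the left sum ranges over tuples of distinct copies in $Z$ of facts from $F$.*

**Fact 2.4** (a case of Finner's inequality [5]). *Let $S_1,\dots,S_q$ be subsets of a finite set $J$ such that every index belongs to $S_t$ for exactly two values of $t$. For functions $\rho_t\colon\mathbb U^{S_t}\to[0,\infty)$,*
$$\sum_{y\in\mathbb U^J}\prod_t\rho_t(y|_{S_t})^{1/2}\le\prod_t\Big(\sum_{z}\rho_t(z)\Big)^{1/2}.$$

## 3 Finite Approximations

**Definition 3.1.** For t.i. PDBs $\mathcal D$ and $\mathcal C$, let
$$d(\mathcal D,\mathcal C):=\sup_Q\big|\Pr\nolimits_{\mathcal D}(Q)-\Pr\nolimits_{\mathcal C}(Q)\big|,$$
where $Q$ ranges over first-order sentences without constants. We call $\mathcal C$ an *$\varepsilon$-approximation* of $\mathcal D$ if it has finitely many facts and $d(\mathcal D,\mathcal C)\le\varepsilon$. It is a *reweighting* of $\mathcal D$ if all its facts are facts of $\mathcal D$.

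By part (a) of the next lemma, the guarantee covers every generic Boolean query, whether first-order or not.

**Lemma 3.2.**

*(a) The distance $d(\mathcal D,\mathcal C)$ is the supremum of $|\operatorname E_{\mathcal D}\varphi-\operatorname E_{\mathcal C}\varphi|$ over generic functions $\varphi$ with values in $[0,1]$.*

*(b) If the fact probabilities are $p_f$ and $q_f$, then $d(\mathcal D,\mathcal C)\le\sum_f|p_f-q_f|$.*

*(c) Let $F$ be a permutation-invariant set of facts, and let $A\subseteq F$ be an instance with no nontrivial automorphism on $\operatorname{adom}(A)$. Let $\varphi\colon\{X:X\cap F=A\}\to[0,1]$ be invariant under the permutations fixing $\operatorname{adom}(A)$ pointwise. Then $\varphi$ extends to a generic function that vanishes whenever $X\cap F\not\cong A$.*

*Proof.* There are countably many isomorphism types of instances, and every finite set of them is first-order definable. So $d$ is the total variation distance between the distributions of types, which gives (a). For (b), couple the two PDBs fact by fact. For (c), note that any isomorphism between instances in the domain of $\varphi$ fixes $\operatorname{adom}(A)$ pointwise. ∎

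**Definition 3.3.** Let $N(w,\varepsilon)$ be the least number such that every t.i. PDB of weight at most $w$, finite or infinite, has an $\varepsilon$-approximation with at most that many facts. Define $N^\subseteq(w,\varepsilon)$ in the same way, allowing only reweightings. Define $M(w,\varepsilon)$ like $N(w,\varepsilon)$, counting entities instead of facts.

From now on, $w\ge2$ and $0<\varepsilon\le1$.

**Example 3.4.** Take $n$ facts of one unary relation, each with probability $1/n$. Discarding half of them or more raises the probability of the empty instance from at most $1/e$ to at least $1/2$. However, the isomorphism type of an instance is just its size, whose distribution is within $1/n$ of a Poisson distribution with mean one [1]. Thus for $k\le n$, any $k$ of the facts, reweighted to $1/k$, form a $(2/k)$-approximation.

**Proposition 3.5.** $M(w,\varepsilon)\le\lceil r^2w^2/\varepsilon\rceil$.

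*Proof.* Let $\pi$ map the entities independently and uniformly into a set of size $M=\lceil r^2w^2/\varepsilon\rceil$. For each fixed $\pi$, the image $\pi(X)$ is tuple-independent, because distinct facts have disjoint sets of preimages. It is isomorphic to $X$ whenever $\pi$ is injective on $\operatorname{adom}(X)$. Since $\operatorname E|X|^2\le w^2+w$, injectivity fails with probability at most $r^2(w^2+w)/(2M)\le\varepsilon$. Some fixed $\pi$ does at least as well. ∎

This already yields $N(w,\varepsilon)\lesssim(w^2/\varepsilon)^r$. We will see that the bound on entities is optimal for $r\ge3$, but that far fewer facts suffice.

## 4 The Number of Facts

### 4.1 Construction

The construction proceeds in rounds, each of which removes a constant fraction of the facts. We first describe one round.

Let $W\ge2$. Let $\lambda$ have mass at most $W$ and exactly $N$ facts, where $C_0W^r\le N<\infty$ for a sufficiently large constant $C_0$. Put
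$$\eta:=2W/N\le\tfrac12,\qquad\mu_f:=2\min\{\lambda_f,1\},\qquad\delta(u):=\sum_{f\text{ containing }u}\mu_f.$$
A fact is *small* if $0<\lambda_f\le\eta$. At least $N/2$ facts are small. Only small facts will be changed, and their intensities will at most double.

**Groups.** An entity $u$ is *light* if $\delta(u)\le1/W$, and *heavy* otherwise. We partition the heavy entities into *groups*. Each entity with $\delta(u)>1$ is a group by itself. The others are collected greedily, and a group is closed as soon as its total $\delta$-value exceeds $1$. This total is then at most $2$. As $\sum_u\delta(u)\le2rW$, there are $O(W)$ groups. Each has at most $2W$ members.

**Batches.** Describe a fact by its relation symbol, the pattern of equalities among its entries, and the list of its $k\le r$ distinct entries in order of first occurrence. Two small facts are in the same *batch* if they have the same symbol and pattern and, at each of the $k$ positions, their entries are both light or lie in the same group. Within a batch, we identify facts with partial tuples on $[k]$.

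There are at most $C_1W^h$ batches with $h$ heavy positions, for a constant $C_1$. We ignore those with fewer than $N/(4(r+1)C_1W^h)$ facts. The remaining batches together contain at least $N/4$ facts.

Fix a remaining batch $\mathcal B$, with $m$ facts, $h$ heavy positions and $l$ light positions. If $C_0$ is large enough, then $m>2^{r+2}$. Write $\Gamma_i$ for the group at heavy position $i$.

**Random bags.** Call intensities $\nu$ *admissible* if $\min\{\nu_f,1\}\le\mu_f$ for all $f$. The *bag of $\nu$* has independent multiplicities. They are Poisson with mean $\nu_f$ if $\nu_f\le1$, and Bernoulli with mean $1-e^{-\nu_f}$ otherwise. Its underlying set is the t.i. PDB with intensities $\nu$. Every fact containing a light entity has Poisson multiplicity.

For such a bag $Z$, put
$$Y:=\prod_{i\text{ heavy}}\big(1+|\Gamma_i\cap\operatorname{adom}(Z)|\big).$$
For a function $H\ge0$ on $j$-tuples of facts, let $H[Z]$ be its sum over all $j$-tuples of distinct copies in $Z$, and let $\mu(H):=\sum H(g_1,\dots,g_j)\,\mu_{g_1}\cdots\mu_{g_j}$. We allow $j=0$.

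**Lemma 4.1.** *If $Z$ is the bag of admissible intensities and $0\le j,s\le 2r^2$ are integers, then*
$$\operatorname E\big[H[Z]\,(1+|Z|)^s\,Y\big]\lesssim\mu(H)\,W^s.$$

The short proof is in the appendix.

**Changing one batch.** For $\Delta\in\mathbb R^{\mathcal B}$ and a partial tuple $a$ on $I\subseteq[k]$, let $\Delta(a):=\sum_{f\in\mathcal B,\,f|_I=a}\Delta_f$. We call $\Delta$ *balanced* if
$$|\Delta_f|\le\lambda_f\ \text{ for all }f,\qquad\sum_f\Delta_f=0,\qquad|\Delta(a)|\le2^{r+2}\eta\ \text{ for all }a.$$

**Lemma 4.2.** *Any $\lfloor m/4\rfloor$ linear forms on $\mathbb R^{\mathcal B}$ have a common zero $\Delta$ that is balanced and satisfies $\Delta_f=-\lambda_f$ for at least $m/4$ facts.*

*Proof.* Each fact has at most $2^r$ restrictions. So fewer than $m/4$ partial tuples are restrictions of more than $2^{r+2}$ facts of $\mathcal B$. The empty tuple is one of them. Impose $\Delta(a)=0$ for these tuples, together with the given equations.

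Every solution in the box $|\Delta_f|\le\lambda_f$ is balanced. These solutions form a polytope symmetric about $0$. As there are at most $m/2$ equations, a vertex has at least $m/2$ coordinates with $|\Delta_f|=\lambda_f$. Take this vertex or its negative. ∎

Let $\nu$ be admissible and equal to $\lambda$ on $\mathcal B$. It records the intensities after the earlier batches have been processed. For balanced $\Delta$ and $t\in[0,1]$, the intensities $\nu+t\Delta$ are admissible. Let $Z_t$ be their bag. For a generic $\varphi$ with values in $[0,1]$, put $\Phi(t):=\operatorname E\varphi(Z_t)$. By (1) and $\sum_f\Delta_f=0$,
$$\Phi'(t)=\sum_f\Delta_f\operatorname E\varphi(Z_t+f),\qquad\Phi''(t)=\sum_{f,g}\Delta_f\Delta_g\operatorname E\varphi(Z_t+f+g).\tag{2}$$
The purpose of the batches is to keep the second derivative small.

**Lemma 4.3.** *$|\Phi''(t)|\lesssim\eta^2m$ for all $t\in[0,1]$.*

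*Proof.* Write $Z=Z_t$. Let $\mathcal A$ be a set of restrictions of facts of $\mathcal B$ to some $I\subseteq[k]$, and let $n$ be the number of its members covered by $Z$. We first show that
$$\operatorname En^2\lesssim|\mathcal A|.\tag{3}$$

Let $P$ be a partition of the light positions of $I$ into $j$ blocks. Let $H_{a,P}(g_1,\dots,g_j)$ indicate that each $g_i$ contains the entries of $a$ in the $i$-th block. These entries are light, so $\mu(H_{a,P})\le W^{-j}$.

Let $n_P$ count the covered $a\in\mathcal A$ with $H_{a,P}[Z]\ge1$. Then $n\le\sum_Pn_P$. We have both $n_P\le\sum_{a\in\mathcal A}H_{a,P}[Z]$ and $n_P\lesssim(1+|Z|)^jY$. Multiplying these bounds and applying Lemma 4.1 gives $\operatorname En_P^2\lesssim|\mathcal A|\,W^{-j}W^j$. This proves (3).

Now fix $Z$. A *cell* is a nonempty set of pairs $(f,g)$ of partial tuples on $[k]$ that is defined by equations
$$f|_I=a,\qquad g|_{I'}=b,\qquad f_i=g_{\pi(i)}\quad(i\in J).$$
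Here $Z$ covers $a$ and $b$, the set $J$ is disjoint from $I$, and $\pi\colon J\to[k]\setminus I'$ is injective.

Every pair lies in $O(1)$ cells. One of them is smallest: it records all entries in $\operatorname{adom}(Z)$ and all other coincidences between $f$ and $g$. Two pairs with the same smallest cell differ by a permutation fixing $\operatorname{adom}(Z)$ pointwise, so they have the same value $\varphi(Z+f+g)$. Möbius inversion over the cells, ordered by inclusion, therefore gives
$$\varphi(Z+f+g)=\sum_{E\ni(f,g)}c_E\qquad\text{with }|c_E|\lesssim1.$$

The sum of $\Delta_f\Delta_g$ over the cell displayed above is $\sum_z\Delta(a\cup z)\,\Delta(b\cup(z\circ\pi^{-1}))$, where $z$ ranges over partial tuples on $J$. Let $\mathcal A_{I,z}$ be the set of $a$ on $I$ for which $a\cup z$ is a restriction of a fact of $\mathcal B$, and let $n_{I,z}$ count its covered members. Balancedness and $2xy\le x^2+y^2$ give
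$$\Big|\sum_{f,g}\Delta_f\Delta_g\,\varphi(Z+f+g)\Big|\lesssim\eta^2\sum_{I\cap J=\emptyset}\ \sum_{z\text{ on }J}n_{I,z}^2.$$
For fixed $I$ and $J$ we have $\sum_z|\mathcal A_{I,z}|\le m$. Taking expectations and applying (3) finishes the proof. ∎

**Lemma 4.4.**

*(a) Every balanced $\Delta$ satisfies $|\Phi'(0)|\lesssim\eta W^l$.*

*(b) If $r\ge2$, there are $\lfloor m/4\rfloor$ linear forms, independent of $\varphi$, such that every balanced common zero $\Delta$ of them satisfies $|\Phi'(0)|\lesssim\eta W^{rl+h}/m$.*

*Proof of (a).* Apply Lemma 2.1 to $\psi(Z,f):=\varphi(Z+f)$. By (2),
$$\Phi'(0)=\sum_{I\subseteq[k]}\ \sum_{a\text{ on }I}\Delta(a)\operatorname E\psi_I(Z_0,a).\tag{4}$$
We have $|\psi_I|\le2^r$, and only covered restrictions of facts of $\mathcal B$ contribute. There are $O((1+|Z_0|)^lY)$ of these. Now apply Lemma 4.1 with $j=0$. ∎

Part (a) uses that the name of an entity is irrelevant if it occurs in no other fact of the instance. Part (b) also forgets the name of an entity that occurs in exactly one other fact, and records that fact instead. It is proved in the appendix.

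Put $\operatorname{err}(N):=W^{r+1}/N$ if $r\le2$, and otherwise
$$\operatorname{err}(N):=\min\Big\{\frac{W^{r+1}}N,\ \frac{W^{r^2+1}}{N^2}\Big\}+\frac{W^2}N.$$

**Lemma 4.5.** *The PDB with intensities $\lambda$ has a reweighting of the same mass, with at most $15N/16$ facts, at distance $O(\operatorname{err}(N))$.*

*Proof.* Process the remaining batches one at a time. For each, add the vector $\Delta$ from Lemma 4.2 to the current intensities, using the forms of Lemma 4.4(b) if $r\ge3$. This removes at least $N/16$ facts in total. The mass is preserved, since changed intensities stay in $[0,1]$ and $\sum_f\Delta_f=0$.

By Taylor's theorem, one step changes the expectation of any generic $\varphi$ with values in $[0,1]$ by at most $|\Phi'(0)|+\frac12\max_t|\Phi''(t)|$. The second-order terms sum to $O(\eta^2N)=O(W^2/N)$.

There are $O(W^h)$ batches with $h$ heavy positions, and $l+h\le r$. By Lemma 4.4(a), the first-order terms thus sum to $O(\eta W^r)$. If $r\ge3$, then Lemma 4.4(b) and $m\gtrsim N/W^h$ also bound their sum by a constant times
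$$\sum_{l+h\le r}W^h\cdot\frac{\eta W^{rl+2h}}{N}\lesssim\frac{\eta W^{r^2}}{N},$$
because $rl+3h\le r^2$. ∎

**Proposition 4.6.** *For every schema, $N^\subseteq(w,\varepsilon)\lesssim w^{r+1}/\varepsilon$. If $r\ge3$, then $N^\subseteq(w,\varepsilon)\lesssim\beta(w,\varepsilon)$. The reweighting can be chosen to have the same facts of probability $1$ as the original.*

*Proof.* Let $W=2w$, and let $N^*$ be a large constant multiple of the claimed bound. Then $N^*\ge C_0W^r$. By Lemma 3.2(b), we can pass to finitely many facts at a cost of $\varepsilon/2$. We then apply Lemma 4.5 as long as more than $N^*$ facts remain.

The numbers $N_1>N_2>\dots>N^*$ of facts at the start of the rounds decrease by a factor of at least $16/15$ each time. Moreover, $N\cdot\operatorname{err}(N)$ is nonincreasing in $N$. Hence $\sum_i\operatorname{err}(N_i)\le16\operatorname{err}(N^*)$. If the constant in $N^*$ is large enough, all rounds together cost at most $\varepsilon/2$. Only intensities at most $1/2$ are ever changed, and none of them is raised above $1$. ∎

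### 4.2 Lower Bounds

In this subsection, $r\ge3$ and $\varepsilon\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0>0$. The hard PDBs use a single $r$-ary relation $R$. Their approximations may use all of $\tau$.

An $R$-fact is *marked* if its first two entries are equal. The *path of length $m$* consists of the marked facts
$$R(i-1,\,i-1,\,i,\dots,i),\qquad i\in[m],$$
on entities $0,\dots,m$, which we call *anchors*. It has no nontrivial automorphism. By Lemma 3.2(c), we may treat the anchors as constants on instances whose marked facts form this path.

**Lemma 4.7.** $M(w,\varepsilon)\gtrsim w^2/\varepsilon$ *and* $N(w,\varepsilon)\gtrsim w^2/\varepsilon$.

*Proof.* Let $m=\lfloor w/2\rfloor$. An unmarked fact $R(x,i,j,\dots,j)$ with $i,j\in[m]$ has *label* $(i,j)$ and *owner* $x$. Let $\mathcal D$ contain the path of length $m$ with probability $1$. For each label, give it $n$ facts of intensity $1/(mn)$, each with its own new owner. We choose $n$ large below. The weight is at most $2m\le w$. Let $\mathcal C$ be an $\varepsilon$-approximation, with probabilities $q_f$.

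*Step 1: the anchors.* With probability at least $1-\varepsilon$, an instance of $\mathcal C$ has exactly $m$ marked facts. Considering the parity of this number gives
$$1-2\varepsilon\le\prod_{f\text{ marked}}|1-2q_f|\le\prod_{f\text{ marked}}\max\{q_f,1-q_f\}.$$
The right side is the probability of the most likely set of marked facts. Make this set certain and remove all other marked facts. The result $\mathcal C'$ is within $3\varepsilon<1$ of $\mathcal D$, so the set is isomorphic to the path. After renaming, it is the path.

*Step 2: the total intensity of each label.* Let $a_f$ be the intensities of the labeled facts in $\mathcal C'$. Let $a_L$ be their sum over the facts with label $L$, and put $b_L:=a_L-1/m$.

For a set $G$ of at most $m$ labels, the probability that none of them occurs is $\exp(-\sum_{L\in G}a_L)$ in $\mathcal C'$, and $e^{-|G|/m}\ge1/e$ in $\mathcal D$. Hence $|\sum_{L\in G}b_L|\lesssim\varepsilon$. Splitting by sign, we see that the $m$ largest values $|b_L|$ sum to $O(\varepsilon)$. Each other value is then $O(\varepsilon/m)$. Thus
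$$\sum_L|b_L|\lesssim m\varepsilon,\qquad\sum_Lb_L^2\lesssim\varepsilon^2,\qquad a_L\le2,\qquad\sum_fa_f\ge m/2.\tag{5}$$

*Step 3: the individual intensities.* Let $\omega(a):=a-\ln(1+a)$, so that $0\le\omega'(a)\le a$ and $\omega''(a)\le1$. The probability $p$ that no label occurs twice in $\mathcal C'$ is
$$p=\prod_Le^{-a_L}\Big(1+\sum_{f\text{ with label }L}(e^{a_f}-1)\Big).$$
Using $e^a-1\ge a+a^2/2$ and $a_L\le2$, and then Taylor's theorem with (5), we get
$$\ln p\ \ge\ -\sum_L\omega(a_L)+\frac1{10}\sum_fa_f^2\ \ge\ -m^2\omega(1/m)-O(\varepsilon)+\frac1{10}\sum_fa_f^2.$$
In $\mathcal D$, the same probability tends to $\exp(-m^2\omega(1/m))\ge e^{-1/2}$ as $n\to\infty$. Choose $n$ so that it is within $\varepsilon$ of this limit. It follows that
$$\sum_fa_f^2\lesssim\varepsilon.\tag{6}$$

*Step 4: the owners.* Let $t_x$ be the total intensity of the facts of $\mathcal C'$ owned by $x$. Let $\pi_x$ be the probability that at least two of them occur. These events are independent and never happen in $\mathcal D$. So $\prod_x(1-\pi_x)\ge1-3\varepsilon$, and $\sum_x\pi_x\lesssim\varepsilon$.

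If $x$ owns a fact with $a_f\ge t_x/3$, then $t_x^2\le9a_f^2$. Otherwise, its facts split into two sets of intensity at least $t_x/3$ each. Then $\pi_x\ge(1-e^{-t_x/3})^2$, and since $\pi_x$ is small, $t_x^2\lesssim\pi_x$. With (6), we obtain $\sum_xt_x^2\lesssim\varepsilon$.

As $\sum_xt_x\ge m/2$, the Cauchy–Schwarz inequality shows that there are $\gtrsim m^2/\varepsilon$ owners. There are at least as many facts. ∎

The second bound uses entities that a query can recognize only some of the time.

**Lemma 4.8.** *There is a constant $w_0$ such that for $w\ge w_0$ and $w^{3-r^2}\le\varepsilon\le\varepsilon_0$, both $N^\subseteq(w,\varepsilon)$ and $N(w,\varepsilon)\log w$ are at least a constant times*
$$\min\big\{w^{r+1}/\varepsilon,\ w^{(r^2+1)/2}/\sqrt\varepsilon\big\}.$$

*Proof.* *Parameters.* Put $c:=8(1+2^r)$, $\gamma:=5\cdot2^{r^2}c\,\varepsilon$ and $m:=\lfloor w/(r^2+2)\rfloor$. Let $K=n^r$ be the largest $r$-th power of an integer with
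$$K\le\min\big\{m^{r+1}/\gamma,\ m^{(r^2+1)/2}/\sqrt\gamma\big\},$$
and let $s:=\max\{m,\lceil n^{1/(r-1)}\rceil\}$. Then $K$ has the order claimed in the lemma.

We may assume $\gamma\le4^{-r}$, which gives $K\ge m^{r+1}$ and $n\ge m$. The lower bound on $\varepsilon$ gives $K\le w^{r^2-1}$, hence $s\le2w^{4/3}$. So $r(r-1)s\le m^{r-1}$ if $w_0$ is large. Finally,
$$\theta:=\frac{m^{r+1}}K\Big(\frac ms\Big)^{r(r-1)}\ge2^{-r^2}\min\Big\{\frac{m^{r+1}}K,\frac{m^{r^2+1}}{K^2}\Big\}\ge5c\,\varepsilon.\tag{7}$$

*The databases.* Take disjoint sets of non-anchors $U_{ij}$ of size $s$ and $V_i$ of size $n$, for $i\in[r]$ and $j\in[r-1]$. Assign pairwise distinct *addresses* as follows:

- $\alpha(u)\in[m]^{r-1}$ for $u\in U_{ij}$;
- $\alpha(v)\in U_{i,1}\times\dots\times U_{i,r-1}$ for $v\in V_i$.

Let $V:=V_1\times\dots\times V_r$. For $S\subseteq V$, the PDB $\mathcal D_S$ has these facts:

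| Facts | Probability |
|---|---|
| the path of length $m$ | $1$ |
| $R(u,\alpha(u))$ for $u\in U_{ij}$ | $m/s$ |
| $R(v,\alpha(v))$ for $v\in V_i$ | $m/n$ |
| $R(t)$ for $t\in S$ | $m/K$ |

Its weight is at most $(r^2+2)m\le w$.

*The queries.* The *certificate* of $t\in V$ consists of $R(t)$, the address facts of the $r$ entries of $t$, and the address facts of the $r(r-1)$ entities in their addresses. Replace its non-anchors by existentially quantified variables, and require all its facts to be unmarked. By Lemma 3.2(c), this yields a generic property $Q_t$.

Consider a set of facts of $\mathcal D_V$. If it lacks part of the path, then $Q_t$ fails. Otherwise, $Q_t$ holds exactly if the certificate of $t$ is present. Indeed, distinctness of the addresses forces first the values of the $U$-variables and then those of the $V$-variables. For $T\subseteq V$, let $Q_T:=\bigvee_{t\in T}Q_t$.

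Suppose $T\subseteq S$ and $|T|\ge K/8$. Let $\xi$ count the $t\in T$ whose certificate is present in an instance of $\mathcal D_S$. Each certificate has probability $\theta/K$, so $\operatorname E\xi\ge\theta/8$.

Condition on one certificate being present. The numbers of address facts present for $V_1,\dots,V_r$ are still independent, and each has expectation at most $m+1$. The expected number of further certificates is therefore at most $(m/K)(m+1)^r\le2^r$. Hence $\operatorname E\xi^2\le(1+2^r)\operatorname E\xi$, and by (7),
$$\Pr\nolimits_{\mathcal D_S}(Q_T)\ge\frac{(\operatorname E\xi)^2}{\operatorname E\xi^2}\ge\frac\theta c\ge5\varepsilon.\tag{8}$$

*Reweightings.* A reweighting of $\mathcal D_V$ with at most $K/2$ facts omits $R(t)$ for all $t$ in a set $T$ of size at least $K/2$. It gives $Q_T$ probability $0$. By (8), $N^\subseteq(w,\varepsilon)>K/2$.

*Arbitrary approximations.* By Hoeffding's inequality and greedy selection, there are at least $e^{K/8}$ subsets of $V$ whose pairwise symmetric differences have size at least $K/4$. For two of them, apply (8) to the larger of $S\setminus S'$ and $S'\setminus S$. This shows $d(\mathcal D_S,\mathcal D_{S'})\ge5\varepsilon$.

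Let $N=N(w,\varepsilon)$. Take an $\varepsilon$-approximation of each $\mathcal D_S$ with at most $N$ facts. Rename its entities into a fixed set of size $rN$, and round its probabilities down to multiples of $\varepsilon/N$. The result is within $2\varepsilon$ of $\mathcal D_S$, so the results are pairwise different. Counting them gives
$$e^{K/8}\le\big(|\tau|\,(rN)^r\,(N/\varepsilon+1)\big)^N.$$
If $N>K$, we are done. Otherwise both $N$ and $1/\varepsilon$ are at most $w^{r^2}$, and we get $K\lesssim N\log w$. ∎

Together, the construction and the two lower bounds give the main result.

**Theorem 4.9.** *For every schema of maximum arity $r\ge3$ there is an $\varepsilon_0>0$ such that the following hold for all $w\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

1. *$N^\subseteq(w,\varepsilon)=\Theta(\beta(w,\varepsilon))$.*
2. *$\beta(w,\varepsilon)/\log w\lesssim N(w,\varepsilon)\lesssim\beta(w,\varepsilon)$. If $\varepsilon\le w^{3-r^2}$, then $N(w,\varepsilon)=\Theta(w^2/\varepsilon)$.*
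3. *$M(w,\varepsilon)=\Theta(w^2/\varepsilon)$.*

*Proof.* Note that $N\le N^\subseteq$. The upper bounds are Propositions 3.5 and 4.6. If $w<w_0$ or $\varepsilon\le w^{3-r^2}$, then $\beta\lesssim w^2/\varepsilon$, and Lemma 4.7 gives all the lower bounds. Otherwise, combine Lemmas 4.7 and 4.8. ∎

### 4.3 A Word on Unary and Binary Schemas

For $r\le2$, we do not determine the dependence on $w$. The dependence on the error is the same as in higher arities.

**Proposition 4.10.** *For every schema and all $\varepsilon$ below a constant,*
$$1/\varepsilon\lesssim N(w,\varepsilon)\le N^\subseteq(w,\varepsilon)\lesssim w^{r+1}/\varepsilon.$$

*Proof.* The upper bound is Proposition 4.6. For the lower bound, take $n$ facts of intensity $1/n$, with $n$ large, and regard all facts of the schema as having one common label. Steps 2 and 3 of Lemma 4.7 apply with $m=1$ and need no anchors. They give $\sum_fa_f\ge1/2$ and $\sum_fa_f^2\lesssim\varepsilon$. The Cauchy–Schwarz inequality completes the proof. ∎

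## 5 Finite Completions

Let $\mathcal D_0$ be a finite PDB, with arbitrary correlations. The completions of [7, Theorem 5.5] have the form $\mathcal D_0\oplus\mathcal C$, the union of independent instances of $\mathcal D_0$ and $\mathcal C$. Here $\mathcal C$ is a t.i. PDB whose facts are new and have probabilities below $1$. Queries to a completion should be able to mention the known entities. Let $\mathbb K$ be a nonempty finite set containing the entities of $\mathcal D_0$.

**Corollary 5.1.** *Let $r\ge3$, and let $\mathcal C$ have weight at most $w$. Then $\mathcal C$ has a reweighting $\mathcal C'$ with $O(\beta(w+|\mathbb K|,\varepsilon))$ facts, all of probability below $1$, such that the probabilities in $\mathcal D_0\oplus\mathcal C$ and $\mathcal D_0\oplus\mathcal C'$ of every sentence with constants from $\mathbb K$ differ by at most $\varepsilon$.*

*Proof.* Enumerate $\mathbb K$ as $c_1,c_2,\dots$. Add to $\mathcal C$ a new binary relation containing $(c_1,c_1)$ and all pairs $(c_i,c_{i+1})$ with probability $1$. Apply Proposition 4.6, which keeps these facts certain. For a sentence $Q$ of schema $\tau$ with constants from $\mathbb K$, the function $X\mapsto\Pr_{D\sim\mathcal D_0}(D\cup X\models Q)$ is invariant under permutations fixing $\mathbb K$ pointwise. By Lemma 3.2(a) and (c), its expectation changes by at most $\varepsilon$. Finally, delete the new relation. ∎

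Ceylan et al. [4] ask for upper and lower query probabilities over a whole set of completions. If only the expected number of missing facts is bounded, this set contains infinite PDBs of every rate of convergence. For $r\ge2$, Trakhtenbrot's theorem makes it undecidable whether the upper probability is positive. Additive approximation is nevertheless possible, and needs only the argument of Proposition 3.5.

**Corollary 5.2.** *There is an algorithm with the following input and output. It receives a finite PDB $\mathcal D_0$ with rational probabilities, a first-order sentence $Q$, and rational $w$ and $\varepsilon$. It returns, up to an additive error $\varepsilon$, the supremum and the infimum of $\Pr_{\mathcal D_0\oplus\mathcal C}(Q)$ over all completions in which $\mathcal C$ has weight at most $w$.*

*Proof.* Let $\mathbb K$ also contain the constants of $Q$. In the proof of Proposition 3.5, fix $\mathbb K$ pointwise and map all other entities into $\lceil2r^2w^2/\varepsilon\rceil$ entities outside $\mathbb K$. New facts remain new, probabilities remain below $1$, and the weight does not increase. At a cost of $\varepsilon/2$, we may thus restrict $\mathcal C$ to a fixed finite set $F$ of facts. Rounding probabilities down to multiples of $\varepsilon/(2|F|)$ costs another $\varepsilon/2$. This leaves finitely many finite PDBs, on which we evaluate $Q$. ∎

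## 6 Conclusions

For queries that name only a fixed finite set of entities, the speed of convergence of an infinite t.i. PDB is no obstacle to a small finite approximation. For a fixed schema of arity at least three, we determined up to constant factors how many original facts and how many entities are needed in the worst case for constant-free queries.

Two gaps remain. We do not know whether the factor $\log w$ in Theorem 4.9(2) can be removed, and we have not determined the dependence on $w$ for $r\le2$. Also, our construction starts from a truncation, so it bounds the size of the approximation but not the time needed to find it. It would be useful to compute such approximations directly from succinct descriptions of infinite PDBs.

## Appendix: Omitted Proofs

### Proof of Lemma 4.1

For sets of facts $F_1,\dots,F_t$, write $\mu(F_i):=\sum_{f\in F_i}\mu_f$. We claim that
$$\operatorname E\Big[H[Z]\prod_{i\le t}\big(1+Z(F_i)\big)\Big]\le\mu(H)\prod_{i\le t}\big(j+t+\mu(F_i)\big).$$
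For $t=0$, this holds because the multiplicities are independent and the $q$-th factorial moment of the multiplicity of $f$ is at most $\mu_f^q$. For the induction step, a copy of a fact from $F_t$ either is one of the $j$ chosen copies or is a further one. Thus
$$H[Z]\big(1+Z(F_t)\big)\le(1+j)H[Z]+(H\otimes\mathbf 1_{F_t})[Z],$$
and we apply the induction hypothesis to both terms.

Now take $s$ of the sets $F_i$ to be the set of all facts, so that $\mu(F_i)\le2W$. A singleton group contributes a factor of at most $2$ to $Y$. Any other group contributes at most $r(1+Z(F))$, where $F$ is the set of facts meeting the group and $\mu(F)\le2$. The lemma follows. ∎

### Proof of Lemma 4.4(b)

We construct finitely many linear forms $L_\sigma$ and numbers $s_\sigma\ge0$, independent of $\varphi$ and $\Delta$, such that every balanced $\Delta$ satisfies
$$|\Phi'(0)|\lesssim\eta\sum_{\sigma:\,L_\sigma(\Delta)\ne0}s_\sigma,\tag{9}$$
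and such that
$$S:=\sum_\sigma\sqrt{s_\sigma}\lesssim W^{(rl+h)/2}.\tag{10}$$
This suffices. Select the $\lfloor m/4\rfloor$ forms with the largest $s_\sigma$, or all forms if there are fewer. Every other $\sigma$ has $\sqrt{s_\sigma}\le4S/m$, so the remaining $s_\sigma$ sum to at most $4S^2/m$.

Below, expectations refer to the bag $Z=Z_0$ of $\nu$.

**Step 1: entries of degree one.** Fix $I\subseteq[k]$ as in (4). For a light position $i\in I$, define an operator $T_i$ on invariant functions of a bag and a partial tuple on $I$ by
$$(T_i\chi)(Z,a):=\sum_{\text{copies }g\text{ in }Z\text{ containing }a_i}\chi(Z',a').$$
Here $(Z',a')$ is obtained by replacing $a_i$ with one fresh entity, both in $a$ and in the copy $g$.

These operators preserve invariance and commute. The replacement does not change the degrees of the other entries of $a$. If $\deg_Z(a_i)=0$, then $(T_i\chi)(Z,a)=0$. If $\deg_Z(a_i)=1$, then $(T_i\chi)(Z,a)=\chi(Z,a)$ by invariance.

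Expanding $1=\prod_i(T_i+(1-T_i))$ gives
$$\psi_I=\sum_{A,B}T_A\,c_B,\qquad T_A:=\prod_{i\in A}T_i,\qquad c_B:=\Big(\prod_{i\in B}(1-T_i)\Big)\psi_I,$$
where $(A,B)$ ranges over the ways to split the light positions of $I$ into two sets. The function $c_B$ has two properties.

- **(i)** $c_B(Z,a)=0$ unless $Z$ covers $a$ and $\deg_Z(a_i)\ge2$ for all $i\in B$.
- **(ii)** $|c_B(Z,a)|\le2^r\prod_{i\in B}(1+\deg_Z(a_i))$.

For (i), recall that $\psi_I$ vanishes on uncovered tuples, and note that each $T_i$ preserves this property. For $i\in B$, commutativity lets us apply $1-T_i$ last, so $c_B$ also vanishes when $\deg_Z(a_i)=1$. Property (ii) follows by counting terms.

**Step 2: extracting the covering facts.** In $T_Ac_B(Z,a)$, we choose one copy for each $i\in A$. Sort these choices by the partition $A_1,\dots,A_j$ of $A$ that records which copies coincide.

Fix distinct entities $*_i$, for $i\in A$, that occur in none of the $N$ facts. Let $a^*$ arise from $a$ by replacing $a_i$ with $*_i$ for all $i\in A$. Let $g_t^*$ arise from a fact $g_t$ by making these replacements for $i\in A_t$ only.

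If $a$ is a restriction of a fact of $\mathcal B$, all chosen copies contain light entities. So Fact 2.3 applies and gives
$$\operatorname E\,T_Ac_B(Z,a)=\sum_{A_1,\dots,A_j}\ \sum_{g_1,\dots,g_j}\nu_{g_1}\cdots\nu_{g_j}\ \operatorname E\,c_B\big(Z+g_1^*+\dots+g_j^*,\ a^*\big).\tag{11}$$
Here $g_t$ ranges over the facts of positive intensity that contain $a_i$ for all $i\in A_t$. We call each choice of $I$, $A$, the partition, $a$ and $g_1,\dots,g_j$ a *configuration*.

**Step 3: a second expansion.** The *shape* of a configuration records $I$, $A$, the partition, the relation symbols of the $g_t$, and all equalities among the entries of $(a^*,g_1^*,\dots,g_j^*)$. There are $O(1)$ shapes.

Let $x$ list the distinct entries of $(a^*,g_1^*,\dots,g_j^*)$ other than the $*_i$, in order of first occurrence. The shape divides the indices of $x$ into three sets:

- the *outer* indices, whose entries occur in some $g_t^*$;
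- $J_1$, for the entries of $a$ at heavy positions that occur in no $g_t^*$;
- $J_2$, for the entries of $a$ at positions in $B$ that occur in no $g_t^*$.

Every $g_t^*$ contains some $*_i$, so there are at most $(r-1)|A|$ outer indices.

Fix a shape, and read the $*_i$ as fresh entities. Then
$$\chi(Z,x):=c_B(Z+g_1^*+\dots+g_j^*,\,a^*)$$
is an invariant function of $(Z,x)$. Expand it by Lemma 2.1 as $\sum_J\chi_J(Z,x|_J)$.

By (i), $\chi$ vanishes unless the entries on $J_1$ have degree at least $1$ in $Z$ and those on $J_2$ have degree at least $2$. So only the sets $J=J_0\cup J_1\cup J_2$ contribute, where $J_0$ is a set of outer indices. For these,
$$|\chi_J(Z,y)|\lesssim\mathbf 1\big[Z\text{ covers }y|_{J_1}\big]\prod_{i\in J_0}\deg_Z(y_i)\prod_{i\in J_2}\deg_Z(y_i)\big(\deg_Z(y_i)-1\big).\tag{12}$$
Indeed, the left side vanishes whenever the right side does, by Lemma 2.1 and the degree conditions just stated. Otherwise, apply (ii) to each term defining $\chi_J$, noting that the added facts raise any degree by at most $r$.

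**Step 4: the linear forms.** An index $\sigma$ consists of a shape, a set $J=J_0\cup J_1\cup J_2$, and a tuple $y$ that equals $x|_J$ for some configuration of this shape. Summing over all configurations of the shape with $x|_J=y$, put
$$\ell_\sigma:=\sum\nu_{g_1}\cdots\nu_{g_j},\qquad L_\sigma(\Delta):=\sum\nu_{g_1}\cdots\nu_{g_j}\,\Delta(a).$$
Let $e_\sigma$ be the expectation of the right side of (12), and put $s_\sigma:=\ell_\sigma e_\sigma$. None of these depends on $\varphi$. By (4) and (11),
$$\Phi'(0)=\sum_\sigma L_\sigma(\Delta)\operatorname E\chi_J(Z,y).$$
Balancedness gives $|L_\sigma(\Delta)|\lesssim\eta\ell_\sigma$, and (9) follows.

**Step 5: summing the square roots.** Fix the shape, the set $J$ and $z:=y|_{J_2}$. Let $\sum'$ denote summation over the indices $\sigma$ with these data.

The facts $g_1,\dots,g_j$ and the entries on $J_1\cup J_2$ determine $a$ up to $O(1)$ choices, because every other entry of $a$ occurs in some $g_t$. The entries on $J_1$ lie in prescribed groups, so there are at most $(2W)^h$ choices for them. Since $\nu_{g_t}\le\mu_{g_t}$ and $j\le|A|$,
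$${\sum}'\ell_\sigma\lesssim W^{|A|+h}.\tag{13}$$

The last product in (12) counts the ways to choose, for each $i\in J_2$, an ordered pair of distinct copies containing $z_i$. Sorting by which copies coincide, we write it as $\sum_PH_{P,z}[Z]$. Here $P$ ranges over the partitions of $J_2\times\{1,2\}$ that separate $(i,1)$ from $(i,2)$ for every $i$. If $S_1,\dots,S_q$ are the projections of the blocks of $P$ to $J_2$, then $H_{P,z}$ indicates that its $t$-th argument contains all entries of $z|_{S_t}$, for every $t$. Thus
$$\mu(H_{P,z})=\prod_{t\le q}\rho(z|_{S_t}),$$
where $\rho(b)$ is the total $\mu$-value of the facts containing all entries of $b$.

Summed over $y|_{J_1}$ and $y|_{J_0}$, the first two factors in (12) give at most $Y(r|Z|)^{|J_0|}$. By Lemma 4.1,
$${\sum}'e_\sigma\lesssim W^{(r-1)|A|}\sum_P\prod_t\rho(z|_{S_t}).\tag{14}$$
By the Cauchy–Schwarz inequality, (13) and (14) yield
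$${\sum}'\sqrt{s_\sigma}\lesssim W^{(r|A|+h)/2}\sum_P\prod_t\rho(z|_{S_t})^{1/2}.$$

It remains to sum over $z$. For each $P$, every index of $J_2$ belongs to $S_t$ for exactly two values of $t$, and $q\le2|J_2|\le2|B|$. The sum of $\rho$ over all tuples on $S_t$ is $O(W)$. Fact 2.4 therefore gives
$$\sum_z\prod_t\rho(z|_{S_t})^{1/2}\lesssim W^{|B|}.$$
Each of the $O(1)$ choices of a shape and a set $J$ thus contributes $O\big(W^{(r|A|+2|B|+h)/2}\big)$ to $S$. As $r\ge2$ and $|A|+|B|\le l$, this proves (10). ∎
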